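\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort]{natbib}
\usepackage[ruled]{algorithm2e}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\List}{\textnormal{\textsc{List}}}
\newcommand{\Step}{\textnormal{\textsc{Step}}}
\numberwithin{equation}{section}

\title{Recursive Dual Thresholding: From Conditional Strong Duality\\ to Global Sparse Minimization in Determinant Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dual Iterative Hard Thresholding solves $\ell_2$-regularized, sparsity-constrained loss minimization without the Restricted Isometry Property (RIP) and without enlarging the sparsity level. Its guarantee, however, covers only instances whose duality gap is zero. We study what it costs to solve the others. For every data set, every smooth convex nonnegative loss and every $k$, we find a $k$-sparse vector within a factor $1+\epsilon$ of the global optimum. The running time is polynomial in the input size, in $1/\epsilon$ and in $\det(I+G/\epsilon)$, where $G$ is the feature Gram matrix scaled by the regularization strength. The degree of the polynomial is an absolute constant. Thus the exponential cost is governed by the information gain of the dense ridge model, and correlation between features lowers it. When the minimizer is unique and $\epsilon$ is at most its quadratic growth constant, the iterates converge linearly to it. Under the Gap Exponential Time Hypothesis, the exponent is optimal up to a constant factor, and it remains optimal within each of four classes: bounded samples, polynomially decaying spectra, geometrically decaying spectra and low rank. The main tool is a recursive dynamic program in which dual variables cancel the errors made on different blocks of features.
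\end{abstract}

\subparagraph{Key words.} Best subset selection, Lagrangian duality, approximation scheme, information gain, fine-grained complexity.

\section{Introduction}
A linear predictor is often required to use at most $k$ of the $d$ available features. With samples $(x_i,y_i)\in\R^d\times\R$ and convex losses $l_i(\cdot)=l(\cdot,y_i)$, the standard regularized model is
\begin{equation}\label{prob}
\min_{\|w\|_0\le k}P(w):=\frac1N\sum_{i=1}^N l_i(w^\top x_i)+\frac\lambda2\|w\|^2 .
\end{equation}
The problem is NP-hard, even for the squared loss and data of rank two~\cite{YL26}. Guarantees for Iterative Hard Thresholding (IHT) therefore either assume RIP~\cite{BD09} or allow many more than $k$ features~\cite{JTK14}.

Liu et al.~\cite{LYWLM17} asked whether duality can remove both restrictions. They showed that the Lagrangian dual of~\eqref{prob} is concave and can be maximized by Dual IHT (DIHT), which alternates dual ascent with hard thresholding. They also characterized when this solves the primal problem. For smooth losses, the gap vanishes exactly when a minimizer $\bar w$ satisfies $\bar w_{\min}\ge\|P'(\bar w)\|_\infty/\lambda$. This condition can fail as soon as two features compete for the last place in the model.

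We take up the question without that condition: how much time is needed to solve~\eqref{prob} globally, with at most $k$ features, on arbitrary data? Suppose the losses are $1/\mu$-smooth. Let $X=[x_1,\dots,x_N]$, and let $g_1\ge g_2\ge\cdots$ be the eigenvalues of
\[
G=\frac{XX^\top}{\lambda\mu N}.
\]
The answer is given by the quantity
\begin{equation}\label{eq:Gamma}
\Gamma(\delta)=\sum_{i:\,g_i>\delta}\ln\Big(1+\frac{g_i}\delta\Big)\ \le\ \ln\det\Big(I+\frac G\delta\Big).
\end{equation}
Up to a factor $1/2$, the right side is the information gain of a dense Gaussian linear model~\cite{SKKS10}. It involves neither $k$ nor the labels. For given feature norms it is largest when the features are orthogonal, by Hadamard's inequality. The correlations that destroy RIP therefore make it smaller.

\medskip\noindent\textbf{Overview of the contribution.} We give an algorithm and matching lower bounds.
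\begin{itemize}
\item \emph{Global optimization at the exact sparsity level.} Recursive Dual Thresholding (RDT) finds a $k$-sparse $w$ with $P(w)\le P(\bar w)+\frac{\epsilon\lambda}2\|\bar w\|^2$ in time
\[
\poly(N,d,1/\epsilon)\cdot e^{O(\Gamma(\epsilon/20))}
\]
(Theorem~\ref{thm:main}). For nonnegative losses this is a $(1+\epsilon)$-approximation. Under the normalization $\|x_i\|\le1$ of~\cite{LYWLM17}, the exponential factor is at most $2^{O(1/(\lambda\mu\epsilon))}$, and it is much smaller when the spectrum decays. Under quadratic growth, which holds for every unique minimizer, RDT recovers the minimizer and its support.
\item \emph{Representative lists.} The algorithm rests on a general result about a separable non-convex cost coupled with a quadratic form (Theorem~\ref{thm:list}). It costs a fixed power of a determinant. Ordinary dynamic programming loses a further factor $k^{\Omega(r)}$ when $r$ eigenvalues matter.
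\item \emph{Optimality.} Under the Gap Exponential Time Hypothesis (Gap-ETH), the exponent cannot be improved by more than a constant factor, even for least squares (Theorem~\ref{thm:lower} and Corollary~\ref{cor:lower}).
\end{itemize}

\noindent\textbf{Notation.} We write $\mathrm H_k$ for the operator that keeps $k$ entries of largest magnitude, and $w_{\min}$ for the smallest magnitude of a nonzero entry of $w$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_{\rm F}$ is the Frobenius norm, and $\|w\|_G^2=w^\top Gw$. The unit ball is $\mathbb B$, and $[A;B]$ stacks two matrices vertically. A matrix may have no rows. Running times count arithmetic operations, with eigendecompositions and evaluations of $l_i,l_i'$ treated as polynomial-cost primitives. Implied constants are absolute unless stated otherwise.

\medskip\noindent\textbf{Organization.} Earlier work is discussed in \S\ref{sec:related}. Representative lists are introduced in \S\ref{sec:theory}, and \S\ref{sec:alg} presents the algorithm and its guarantees. The lower bounds follow in \S\ref{sec:lower}, and \S\ref{sec:concl} concludes. Appendix~\ref{app} contains the proofs.

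\section{Related Work}\label{sec:related}
The dual of~\cite{LYWLM17} has the same value as the Boolean relaxation of Pilanci, Wainwright and El Ghaoui~\cite{PWE15}. Randomized rounding of this relaxation is analyzed in~\cite{PWE15,XD20}. For data of rank $r$, Askari, d'Aspremont and El Ghaoui~\cite{AAE22} use the Shapley--Folkman theorem to reach the dual value with $k+r+2$ features. Yi and Li~\cite{YL26} prove NP-hardness for every fixed rank $r\ge2$ and obtain approximation ratios by sparsifying the relaxed solution. These are the closest results on~\eqref{prob}. Their accuracy is set by the instance, whereas ours can be chosen freely and needs no rank assumption. Among primal methods, the ratio of greedy selection depends on restricted eigenvalues~\cite{DK11}. Regularized thresholding matches the best $k$-sparse value with $O(\kappa k)$ features, where $\kappa$ is a restricted condition number~\cite{AS21}, and this is essentially optimal in polynomial time under a small-set expansion hypothesis~\cite{LMW26}.

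Several of our ingredients are classical. Enumerating a net of the leading eigenspace is standard for constraint satisfaction on graphs of low threshold rank~\cite{Kol11,ABS15}, and searching that space also works for sparse PCA~\cite{PDK13}. For~\eqref{prob} enumeration is not enough, because realizing a guessed prediction with $k$ features is itself a subset-sum problem. We handle it by merging and trimming lists, as in knapsack approximation schemes~\cite{IK75}. Choosing each summand to offset the error accumulated so far goes back to greedy approximation in Hilbert space~\cite{Jon92}. Our lower bounds pack several equations into the digits of one, a familiar device for integer programs with few constraints~\cite{KPW20}. To our knowledge, the recursion that combines these tools within a fixed power of the determinant is new, as are the resulting tight bounds for~\eqref{prob}.

\section{A Theory of Representative Lists}\label{sec:theory}
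Unless stated otherwise, each $l_i$ is convex with a $1/\mu$-Lipschitz derivative. The Lagrangian of~\eqref{prob} is
\[
L(w,\alpha)=\frac1N\sum_{i=1}^N\big(\alpha_iw^\top x_i-l_i^*(\alpha_i)\big)+\frac\lambda2\|w\|^2 ,
\]
where $l_i^*$ is the convex conjugate. It is separable in $w$, so hard thresholding minimizes it over $k$-sparse vectors. The next lemma shows what such a minimizer can miss.

\begin{lemma}\label{lem:gap}
For $z\in\R^d$, let $\alpha(z)_i=l_i'(z^\top x_i)$. Then, for all $w\in\R^d$,
\[
0\le P(w)-L(w,\alpha(z))\le\frac\lambda2\|w-z\|_G^2 .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:gap}.\end{proof}

We thus need a sparse vector that has a small Lagrangian value and also stays near $z$ along the leading eigenvectors of $G$. We formulate this task in a discrete setting.

Fix an integer $Q\ge1$. Each coordinate $j$ has a set $V_j\subset[-1,1]$ of at most $2Q+2$ values and a marking $a_j:V_j\to\{0,1\}$. The marking will record whether feature $j$ is used. For $I\subseteq[d]$ and $v\in\prod_{j\in I}V_j$, put
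\[
a(v)=\sum_{j\in I}a_j(v_j),\qquad q(v)=\frac1Q\sum_{j\in I}\lceil Qv_j^2\rceil,\qquad \cV_I=\{v:q(v)\le1\}.
\]
We call $(a(v),q(v))$ the \emph{type} of $v$. Types add under concatenation, at most $(d+1)(Q+1)$ of them occur, and $\|v\|^2\le q(v)$. A cost is \emph{separable} if $c(v)=\sum_jc_j(v_j)$ for arbitrary real functions $c_j$.

\begin{definition}[Representative List]
Let $c$ be a separable cost and $B\in\R^{r\times d}$. A set $\cL\subseteq\cV_{[d]}$ represents $(c,B)$ if, for every $v\in\cV_{[d]}$, there is $v'\in\cL$ of the same type with
\begin{equation}\label{eq:rep}
c(v')+4\|B(v'-v)\|^2\le c(v)+\frac18 .
\end{equation}
\end{definition}

\begin{theorem}[Representative List Theorem]\label{thm:list}
Suppose the rows of $B$ are orthogonal and have norm greater than one. For every separable cost $c$, a list representing $(c,B)$ can be computed deterministically in time
\[
\poly(d,Q)\cdot\det(I+BB^\top)^{O(1)} .
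\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:list}.\end{proof}

\begin{remark}
A short list exists for a simple reason: one can keep a cheapest vector for each type and each small cell of $B\mathbb B$. The difficulty is to compute one. A dynamic program that rounds the partial sums of $Bv$ accumulates one error for each term. Its mesh must shrink with the number of terms in all $r$ directions, so the degree of its running time grows with $r$. Inequality~\eqref{eq:rep} lets $Bv'$ move away from $Bv$ if the cost falls accordingly. This freedom allows dual variables to replace the fine mesh.
\end{remark}

\section{Recursive Dual Thresholding}\label{sec:alg}

\subsection{Algorithm}
Let $\cE$ be an ellipsoid of dimension $m$ centered at the origin. Its \emph{$\eta$-grid} consists of the points of $\cE$ whose principal coordinates are multiples of $\eta/\sqrt m$. For $x\in\cE$, rounding these coordinates toward zero gives a grid point $[x]_\eta$ within distance $\eta$ of $x$. If $m=0$, the grid is $\{0\}$.

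\medskip\noindent\textbf{Computing a list.} Set $s_{-1}=1$, $s_0=128$ and $s_{\ell+1}=s_\ell^5$ for $\ell\ge0$. Let $B^{\ell}$ consist of the $n_\ell$ rows of $B$ whose squared norm lies in $(s_{\ell-1},s_\ell]$, and let $B^{>\ell}$ consist of all longer rows. A subscript $I$ selects columns. Define
\begin{equation}\label{eq:rho}
\rho_\ell=\sum_{i=0}^{\ell}10^{\,i-\ell}n_i,\qquad J=\max\{\ell:\rho_\ell\ge1\},
\end{equation}
with $J=-1$ if $B$ has no rows. The list in Theorem~\ref{thm:list} is the output of $\List(0,[d],c,\emptyset)$ in Algorithm~\ref{alg:list}.

\begin{algorithm}[t]
\caption{$\List(\ell,I,c,Z)$}\label{alg:list}
\DontPrintSemicolon
\KwIn{Depth $\ell$, index set $I$, separable cost $c$, matrix $Z$ with columns indexed by $I$.}
If $|I|=1$, return $\cV_I$. If $\ell>J$, return a cheapest vector of each type in $\cV_I$.\;
Set $s=s_\ell$, $\eta=s^{-8}$, $F=[Z;\sqrt s\,B^\ell_I]$, $U=\sqrt s\,B^{>\ell}_I$ and $M=[F;U]$.\;
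\smallskip
(\textbf{S1}) \emph{Splitting.} Partition $I$ into blocks $I_1,\dots,I_\nu$ with $\nu\le s^4$, so that each block is a singleton or satisfies $\|F_h\|_{\rm F}^2\le4s^{-4}\|F\|_{\rm F}^2$. Here $F_h=F_{I_h}$.\;
\smallskip
(\textbf{S2}) \emph{Spectral thresholding.} For each $h$, let $Z_h$ have one row $\sigma\xi^\top$ for each singular value $\sigma$ of $F_h$ with $\sigma^2>1/s$, where $\xi$ is the corresponding right singular vector.\;
\smallskip
(\textbf{S3}) \emph{Dual recursion.} Let $\beta$ range over the $\eta$-grid of the ball of radius $3s$, with one coordinate for each row of $F$. For each $h$, compute
\[
\cL_h=\bigcup_\beta\List\big(\ell+1,\ I_h,\ v\mapsto c(v)+2\beta^\top F_hv,\ Z_h\big).
\]
(\textbf{S4}) \emph{Merging.} Start from the list containing only the empty vector. For $h=1,\dots,\nu$, concatenate its members with those of $\cL_h$ in all ways, and discard the results with $q>1$. Among vectors $x$ with the same type and the same $[M^\top Mx]_\eta$, keep one of least cost $c$. Here $x$ is padded with zeros, and the ellipsoid is $M^\top M\mathbb B$.\;
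\KwOut{The final list.}
\end{algorithm}

The matrix $F$ holds the weakest directions still present. Their errors are cancelled across blocks by the multiplier $\beta$, which guesses the error accumulated on earlier blocks. This is the counterpart of the dual ascent step in DIHT. Each block carries only a small share of $\|F\|_{\rm F}^2$, so step \textbf{S2} passes down few of these directions. The strong directions $U$ are passed down with a larger weight, and no multipliers are guessed for them yet. As a result, a row of squared norm $\sigma^2$ contributes only a factor $(1+\sigma^2)^{O(1)}$ over the whole recursion.

\medskip\noindent\textbf{One step.} Given a center $w^0\in\R^d$, a radius $R>0$ and $\delta\in(0,1]$, the procedure $\Step(w^0,R,\delta)$ uses the parametrization $w=w^0+2Rv$ and proceeds as follows.
\begin{enumerate}
\item Let $B$ have the rows $\sqrt{g_i/\delta}\,\xi_i^\top$, where $\xi_i$ runs over orthonormal eigenvectors of $G$ with $g_i>\delta$.
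\item Set $Q=\lceil4d(1+g_1)/\delta\rceil$. Let $V_j$ contain the multiples of $1/Q$ in $[-1,1]$, and also $-w^0_j/(2R)$ if it lies in $[-1,1]$. Set $a_j(v_j)=1$ exactly when $w_j^0+2Rv_j\ne0$.
\item For each $u$ in the row space of $B$ such that $Bu$ lies in the $\frac14$-grid of $B\mathbb B$, compute a list representing $(c,B)$, where
\begin{equation}\label{eq:cost}
c(v)=\frac{L\big(w^0+2Rv,\ \alpha(w^0+2Ru)\big)}{\lambda\delta R^2}.
\end{equation}
\item Among $0$ and the vectors $w^0+2Rv$ with $v$ in these lists and $a(v)\le k$, return one that minimizes $P$.
\end{enumerate}
If no eigenvalue exceeds $\delta$, there is only one dual vector and the lists simply minimize the Lagrangian, as hard thresholding does. RDT repeats the step with shrinking radii (Algorithm~\ref{alg:rdt}).

\begin{algorithm}[t]
\caption{Recursive Dual Thresholding (RDT)}\label{alg:rdt}
\DontPrintSemicolon
\KwIn{Samples, regularization strength $\lambda$, sparsity level $k$, accuracy $\epsilon\in(0,1]$.}
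Set $w^{(0)}=0$, $\delta=\epsilon/20$ and $R_0=\frac2\lambda\|\mathrm H_k(P'(0))\|$. If $R_0=0$, return $0$.\;
\For{$t=1,\dots,T$}{
Let $w^{(t)}$ minimize $P$ among $w^{(t-1)}$, $\Step(0,R_{t-1},\delta)$ and $\Step(w^{(t-1)},R_{t-1},\delta)$.\;
Set $R_t=R_{t-1}/2$.\;
}
\KwOut{$w^{(T)}$.}
\end{algorithm}

\subsection{Convergence analysis}
A single step competes with every sparse vector in a ball.

\begin{theorem}\label{thm:step}
The procedure $\Step(w^0,R,\delta)$ runs in time $\poly(N,d,1/\delta)\,e^{O(\Gamma(\delta))}$. Its output $\hat w$ is $k$-sparse and satisfies
\[
P(\hat w)\le P(w)+\frac52\lambda\delta R^2\qquad\text{whenever }\|w\|_0\le k\text{ and }\|w-w^0\|\le R .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:step}.\end{proof}

Let $\bar w$ be a global minimizer of~\eqref{prob}. We say that it has \emph{growth constant} $\gamma>0$ if
\begin{equation}\label{eq:growth}
P(w)-P(\bar w)\ge\frac{\gamma\lambda}2\|w-\bar w\|^2\qquad\text{for all }\|w\|_0\le k .
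\end{equation}
The next theorem is the main result. Parts (a) and (b) make no assumption on the data.

\begin{theorem}\label{thm:main}
Let the losses be convex and $1/\mu$-smooth, and let $\epsilon\in(0,1]$. All iterates of Algorithm~\ref{alg:rdt} are $k$-sparse, and the following hold.
\begin{itemize}
\item[(a)] \textbf{\emph{Running time:}} Each iteration takes time
\[
\poly(N,d,1/\epsilon)\,e^{O(\Gamma(\epsilon/20))}\ \le\ \poly(N,d,1/\epsilon)\,\det(I+G/\epsilon)^{O(1)} .
\]
The same bound holds for the first $t_0=\lceil3+\log_2(1+g_1)\rceil$ iterations together.
\item[(b)] \textbf{\emph{Global optimality:}} For $t\ge t_0$,
\[
P(w^{(t)})\le P(\bar w)+\frac{\epsilon\lambda}2\|\bar w\|^2 .
\]
Hence $P(0)-P(w^{(t)})\ge(1-\epsilon)(P(0)-P(\bar w))$. If the losses are nonnegative, then also $P(w^{(t)})\le(1+\epsilon)P(\bar w)$.
\item[(c)] \textbf{\emph{Parameter error and support recovery:}} If $\bar w$ has growth constant $\gamma\ge\epsilon$, then $\|w^{(t)}-\bar w\|\le2^{-t}R_0$ for all $t$. Once $2^{-t}R_0<\bar w_{\min}$, we have $\supp(\bar w)\subseteq\supp(w^{(t)})$, with equality if $\|\bar w\|_0=k$.
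\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

The support recovery theorem for DIHT assumes $\bar\epsilon:=\bar w_{\min}-\|P'(\bar w)\|_\infty/\lambda>0$, which forces a zero duality gap. Condition~\eqref{eq:growth} is weaker and allows a positive gap.

\begin{lemma}\label{lem:growth}
A minimizer has a positive growth constant if and only if it is unique. If $\bar w\neq0$ and $\bar\epsilon>0$, one may take $\gamma=\bar\epsilon/\bar w_{\min}$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:growth}.\end{proof}

We now evaluate the running time in standard regimes. Let $\kappa_1\ge\kappa_2\ge\cdots$ be the eigenvalues of $XX^\top/N$, and put $\Lambda=2+1/(\lambda\mu\epsilon)$.

\begin{corollary}\label{cor:regimes}
For nonnegative losses and every $k$, a $k$-sparse $(1+\epsilon)$-approximate solution of~\eqref{prob} can be found in time $\poly(N,d,1/\epsilon)$ multiplied by the factor below.
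\begin{center}
\begin{tabular}{lll}
\hline
Regime & Assumption & Factor\\
\hline
Bounded samples & $\|x_i\|\le1$ & $2^{O(\Lambda)}$\\
Polynomial decay & $\kappa_i\le i^{-p}$, with $p>0$ fixed & $2^{O_p(\Lambda^{1/p})}$\\
Geometric decay & $\kappa_i\le e^{-i}$ & $2^{O(\log^2\Lambda)}$\\
Low rank & rank at most $r$, and $\kappa_1\le1$ & $2^{O(r\log\Lambda)}$\\
\hline
\end{tabular}
\end{center}
\end{corollary}

Two further consequences concern the hinge loss, which is tested but not analyzed in~\cite{LYWLM17}, and the fixed-rank problem shown to be NP-hard in~\cite{YL26}.

\begin{corollary}\label{cor:more}
\begin{itemize}
\item[(a)] For the hinge loss with $y_i=\pm1$ and $\|x_i\|\le1$, a $k$-sparse $w$ with $P(w)\le P(\bar w)+\epsilon$ can be found in time $\poly(N,d,1/\epsilon)\,2^{O(1/(\lambda\epsilon^2))}$.
\item[(b)] For the squared loss and data of rank $r$, a $k$-sparse $(1+\epsilon)$-approximate solution can be found in time $\poly(N,d)\,(2d/\epsilon)^{O(r)}$, for every $\lambda>0$ and every scale of the data.
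\end{itemize}
\end{corollary}
\begin{proof}Both corollaries are proved in Appendix~\ref{app:cor}.\end{proof}

\begin{remark}
In RDT, the discarded part of $G$ is evaluated only on differences of $k$-sparse vectors. One may therefore keep fewer leading eigenvalues if the remainder is known to be at most $\delta$ on $2k$-sparse unit vectors. The sum in~\eqref{eq:Gamma} then runs over the retained eigenvalues only.
\end{remark}

\section{Lower Bounds}\label{sec:lower}
We use Gap-ETH~\cite{Din16,MR17} in its bounded-occurrence form, which follows from the version with linearly many clauses by the degree reduction of~\cite{PY91}. It asserts that there are constants $\zeta,c_0>0$ and $\Delta$ with the following property. Consider 3-CNF formulas with $n$ clauses in which each variable occurs at most $\Delta$ times. Call such a formula \emph{far} if every assignment violates at least $\zeta n$ clauses. Then no algorithm distinguishes satisfiable formulas from far ones in time $O(2^{c_0n})$. Constants in this section may depend on $\zeta$ and $\Delta$.

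The reduction below lets us prescribe how the spectrum is distributed. It uses the loss $\frac12(y_i-w^\top x_i)^2$, so $\mu=1$.

\begin{theorem}[Spectral Hardness Theorem]\label{thm:lower}
There is a constant $C$ such that a formula as above and a rational $\epsilon\in(0,1]$ can be mapped to a rational least squares instance of~\eqref{prob} with
\[
P(\bar w)=\lambda k\ \text{ if the formula is satisfiable},\qquad P(\bar w)>(1+\epsilon)\lambda k\ \text{ if it is far}.
\]
Either of the following can be required in addition.
\begin{itemize}
\item[(a)] \textbf{\emph{Arbitrary profile:}} Let $b_1\ge\dots\ge b_r\ge1$ be any integers with sum $n$, and let $\epsilon\le C^{-b_1}$. Then $G$ has rank at most $r+1$, with $g_1\le3$ and $g_{i+1}\le\epsilon C^{b_i}$ for $i\le r$. The reduction takes polynomial time.
\item[(b)] \textbf{\emph{Arbitrary accuracy:}} Let $b\in[n]$. Then $G$ has rank at most $Cn/b$, with $g_1\le C^b$ and $g_2\le\epsilon C^b$. The reduction takes time polynomial in its input length and $2^b$.
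\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

\begin{corollary}\label{cor:lower}
Assume Gap-ETH. No algorithm finds $k$-sparse $(1+\epsilon)$-approximate solutions of~\eqref{prob} in time $\poly(N,d,1/\epsilon)\,e^{o(\Gamma(\epsilon/20))}$. For each fixed $\epsilon\in(0,1]$, none of the four exponents in Corollary~\ref{cor:regimes} can be changed from $O(\cdot)$ to $o(\cdot)$. For bounded samples and $\lambda=\Theta(1)$, time $\poly(N,d)\,2^{o(1/\epsilon)}$ is also impossible.
\end{corollary}
\begin{proof}See Appendix~\ref{app:corlower}.\end{proof}

\begin{remark}
Part (a) explains the form of~\eqref{eq:Gamma}. An eigenvalue $g$ between $C\epsilon$ and $1$ can encode about $\log(g/\epsilon)$ clauses, and these capacities add however uneven the eigenvalues are.
\end{remark}

\section{Conclusion}\label{sec:concl}
Sparse strong duality identifies instances of~\eqref{prob} on which one dual vector suffices. We have shown that a recursive family of dual vectors handles every instance, with no RIP and no extra features, at a cost polynomial in $\det(I+G/\epsilon)$. Under Gap-ETH this cost is optimal up to the degree of the polynomial.

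The result has two limitations. The degree produced by our proof is large, so we make no claim about practical speed. Also, for irregular spectra with many eigenvalues far above one, Theorem~\ref{thm:lower} does not match the upper bound for each individual spectrum. Determining the exact exponent there remains open.

\begin{thebibliography}{99}\small
\bibitem{ABS15} S. Arora, B. Barak and D. Steurer. Subexponential algorithms for unique games and related problems. \emph{J. ACM}, 62(5), 2015.
\bibitem{AAE22} A. Askari, A. d'Aspremont and L. El Ghaoui. Approximation bounds for sparse programs. arXiv:2102.06742, 2021.
\bibitem{AS21} K. Axiotis and M. Sviridenko. Sparse convex optimization via adaptively regularized hard thresholding. \emph{JMLR}, 22, 2021.
\bibitem{BD09} T. Blumensath and M. Davies. Iterative hard thresholding for compressed sensing. \emph{Appl. Comput. Harmon. Anal.}, 27(3), 2009.
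\bibitem{DK11} A. Das and D. Kempe. Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection. \emph{ICML}, 2011.
\bibitem{Din16} I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.
\bibitem{IK75} O. Ibarra and C. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. \emph{J. ACM}, 22(4), 1975.
\bibitem{JTK14} P. Jain, A. Tewari and P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. \emph{NIPS}, 2014.
\bibitem{Jon92} L. Jones. A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. \emph{Ann. Statist.}, 20(1), 1992.
\bibitem{KPW20} D. Knop, M. Pilipczuk and M. Wrochna. Tight complexity lower bounds for integer linear programming with few constraints. \emph{ACM Trans. Comput. Theory}, 12(3), 2020.
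\bibitem{Kol11} A. Kolla. Spectral algorithms for unique games. \emph{Comput. Complexity}, 20(2), 2011.
\bibitem{LMW26} H. Lin, V. Mirrokni and D. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.
\bibitem{LYWLM17} B. Liu, X.-T. Yuan, L. Wang, Q. Liu and D. Metaxas. Dual iterative hard thresholding: from non-convex sparse minimization to non-smooth concave maximization. \emph{ICML}, 2017. arXiv:1703.00119.
\bibitem{MR17} P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. \emph{ICALP}, 2017.
\bibitem{PY91} C. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. \emph{J. Comput. Syst. Sci.}, 43(3), 1991.
\bibitem{PDK13} D. Papailiopoulos, A. Dimakis and S. Korokythakis. Sparse PCA through low-rank approximations. \emph{ICML}, 2013.
\bibitem{PWE15} M. Pilanci, M. Wainwright and L. El Ghaoui. Sparse learning via Boolean relaxations. \emph{Math. Program.}, 151, 2015.
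\bibitem{SKKS10} N. Srinivas, A. Krause, S. Kakade and M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. \emph{ICML}, 2010.
\bibitem{XD20} W. Xie and X. Deng. Scalable algorithms for the sparse ridge regression. \emph{SIAM J. Optim.}, 30(4), 2020.
\bibitem{YL26} S. Yi and Y. Li. Relax-and-sparsify approximation algorithms for sparse ridge regression. arXiv:2611.19738, 2026.
\end{thebibliography}

\appendix
\section{Technical Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:gap}}\label{app:gap}
\begin{proof}
With $\alpha=\alpha(z)$, we have $l_i^*(\alpha_i)=\alpha_iz^\top x_i-l_i(z^\top x_i)$. Therefore
\[
P(w)-L(w,\alpha)=\frac1N\sum_{i=1}^N\Big(l_i(w^\top x_i)-l_i(z^\top x_i)-l_i'(z^\top x_i)(w-z)^\top x_i\Big).
\]
By convexity and smoothness, the $i$-th summand lies between $0$ and $((w-z)^\top x_i)^2/(2\mu)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:list}}\label{app:list}
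In this subsection $\Gamma=\ln\det(I+BB^\top)=\sum_i\ln(1+\sigma_i^2)$, where the $\sigma_i$ are the row norms of $B$. We use three lemmas. The first counts grid points.

\begin{lemma}\label{lem:grid}
The $\eta$-grid of an ellipsoid with semi-axes $\tau_1,\dots,\tau_m>0$ has at most $\prod_{i=1}^m6(1+\tau_i/\eta)$ points. It can be listed in time $\poly(m)$ per point.
\end{lemma}
\begin{proof}
The cubes of side $\eta/\sqrt m$ centered at the grid points have disjoint interiors and lie in $\cE+\eta\mathbb B$. Comparing support functions shows that this set lies in the ellipsoid with semi-axes $\sqrt2(\tau_i+\eta)$. The unit ball has volume at most $(2\pi e/m)^{m/2}$, and $\sqrt{4\pi e}<6$. This gives the count. To list the grid, choose the coordinates one at a time. A partial choice extends to a grid point exactly when its extension by zeros lies in $\cE$, so the search has no dead ends.
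\end{proof}

The second lemma shows that the dimension falls quickly enough to pay for the growing precision.

\begin{lemma}\label{lem:dim}
We have
\begin{equation}\label{eq:budget}
\sum_{\ell\ge0}\rho_\ell\ln s_\ell\le14\Gamma,\qquad \sum_{\ell=0}^J\ln s_\ell\le18\Gamma .
\end{equation}
In every call at depth $\ell$ with $|I|>1$, the matrix $F=[Z;\sqrt{s_\ell}B^\ell_I]$ has at most $\rho_\ell$ rows and $\|F\|^2\le2s_\ell^2$. If $\ell>J$, then $F$ and $B^{>\ell}$ have no rows. If $\ell\le J$, the partition in step \textbf{\emph{S1}} exists and can be found greedily.
\end{lemma}
\begin{proof}
A row of $B^0$ with norm $\sigma$ satisfies $\ln s_0=7\ln2\le7\ln(1+\sigma^2)$. For $i\ge1$, a row of $B^i$ satisfies $\ln s_i=5\ln s_{i-1}\le5\ln(1+\sigma^2)$. Hence
\[
\sum_\ell\rho_\ell\ln s_\ell=\sum_in_i\ln s_i\sum_{m\ge0}(5/10)^m\le14\Gamma .
\]
If $J\ge0$, then $\rho_J\ge1$, so $\sum_{\ell\le J}\ln s_\ell\le\frac54\ln s_J\le18\Gamma$.

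For the partition, use a single block if $F=0$. Otherwise put $\tau=4s^{-4}\|F\|_{\rm F}^2$. At most $s^4/4$ columns have squared norm above $\tau$, and these become singletons. Scan the other columns, and start a new block whenever the current total would exceed $\tau$. Any two consecutive blocks have total above $\tau$, so the scan creates at most $s^4/2+1$ blocks. Altogether there are at most $s^4$.

The bounds on $F$ follow by induction. At the root, $F=\sqrt{s_0}B^0$ has $n_0=\rho_0$ rows and $\|F\|^2\le s_0^2$. For a block that is not a singleton, the number of rows of $Z_h$ is at most
\[
s\|F_h\|_{\rm F}^2\le s\cdot4s^{-4}\cdot2s^2\rho_\ell=\frac{8\rho_\ell}s\le\frac{\rho_\ell}{10}.
\]
The matrix $F$ of the child call therefore has at most $\rho_\ell/10+n_{\ell+1}=\rho_{\ell+1}$ rows. Its squared norm is at most $2s_\ell^2+s_{\ell+1}^2\le2s_{\ell+1}^2$. Finally, $n_i\le\rho_i<1$ for all $i>J$, which proves the claim for $\ell>J$.
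\end{proof}

The third lemma is the central one. It shows that the errors of different blocks add in squares along the rows of $F$.

\begin{lemma}\label{lem:acc}
Consider a call $\List(\ell,I,c,Z)$, and put $s=s_\ell$ and $M=[Z;\sqrt sB^\ell_I;\sqrt sB^{>\ell}_I]$. For every $v\in\cV_I$, the output contains a vector $\hat v$ of the same type with
\[
c(\hat v)+\|M(\hat v-v)\|^2\le c(v)+\frac5s\Big(q(v)+\frac1s\Big).
\]
\end{lemma}
\begin{proof}
If $|I|=1$, take $\hat v=v$. If $|I|>1$ and $\ell>J$, then $M$ has no rows, and a cheapest vector of the type of $v$ will do. For the remaining calls we use downward induction on $\ell$. Write $v_h$ and $U_h$ for the restrictions of $v$ and $U$ to $I_h$. Since $s_{\ell+1}=s^5$, the matrix $M$ of a child call on $I_h$ is $[Z_h;s^2U_h]$.

\emph{Choosing one vector from each block.} We choose $v_h'\in\cL_h$ of the same type as $v_h$, in the order $h=1,\dots,\nu$. Put
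\[
u_h=v_h'-v_h,\qquad e_h=\sum_{i\le h}F_iu_i,\qquad e_0=0 .
\]
Equality of types gives $\|u_h\|^2\le4q(v_h)$. Thus both $\|e_h\|$ and $\|F_hu_h\|$ are at most $2\|F\|\le3s$.

Given the earlier choices, let $\beta=[e_{h-1}]_\eta$. This is one of the multipliers used in step \textbf{S3}. The induction hypothesis for that child call gives $v'_h\in\cL_h$ of the required type with
\begin{equation}\label{eq:child}
c(v_h')-c(v_h)+2\beta^\top F_hu_h+\|Z_hu_h\|^2+s^4\|U_hu_h\|^2\le5s^{-5}\big(q(v_h)+s^{-5}\big).
\end{equation}
By step \textbf{S2}, $\|F_hu_h\|^2\le\|Z_hu_h\|^2+\|u_h\|^2/s$. Also $\|e_{h-1}-\beta\|\le\eta$. Therefore
\begin{align}
\|e_h\|^2-\|e_{h-1}\|^2&=2e_{h-1}^\top F_hu_h+\|F_hu_h\|^2\notag\\
&\le2\beta^\top F_hu_h+\|Z_hu_h\|^2+6s\eta+\frac{4q(v_h)}s.\label{eq:tele}
\end{align}
Let $v'$ be the concatenation of the $v_h'$. Then $e_\nu=F(v'-v)$, and the Cauchy--Schwarz inequality gives $\|U(v'-v)\|^2\le s^4\sum_h\|U_hu_h\|^2$. Combining~\eqref{eq:child} with~\eqref{eq:tele} and summing over the at most $s^4$ blocks yields
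\begin{equation}\label{eq:product}
c(v')+\|M(v'-v)\|^2\le c(v)+\big(4s^{-1}+5s^{-5}\big)q(v)+5s^{-6}+6s^{-3}.
\end{equation}

\emph{The effect of trimming.} We claim that after merge $h$ the list contains a vector $x_h$ with the same type as $v'_{\le h}=(v_1',\dots,v_h')$, such that
\[
c(x_h)\le c(v'_{\le h}),\qquad\|M^\top M(x_h-v'_{\le h})\|\le2h\eta .
\]
This is trivial for $h=0$. In merge $h$, the vector $(x_{h-1},v_h')$ is formed, and it has $q\le1$. The vector kept in its place has the same type, no larger cost and the same grid point. Their images under $M^\top M$ differ by at most $2\eta$, which proves the claim.

Take $\hat v=x_\nu$. Since $v$, $v'$ and $\hat v$ lie in the unit ball,
\[
\|M(\hat v-v)\|^2-\|M(v'-v)\|^2=(\hat v+v'-2v)^\top M^\top M(\hat v-v')\le8s^4\eta=8s^{-4}.
\]
Add this to~\eqref{eq:product} and use $c(\hat v)\le c(v')$. For $s\ge128$ we have $4s^{-1}+5s^{-5}\le5s^{-1}$ and $5s^{-6}+6s^{-3}+8s^{-4}\le5s^{-2}$, which completes the induction.
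\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
At the root, $M=\sqrt{128}\,B$ up to the order of the rows. Since $\frac5{128}(1+\frac1{128})<\frac18$, Lemma~\ref{lem:acc} gives~\eqref{eq:rep}. It remains to bound the time.

By Lemmas~\ref{lem:grid} and~\ref{lem:dim}, a call at depth $\ell\le J$ uses at most $(6(1+3s^9))^{\rho_\ell}\le s^{10\rho_\ell}$ multipliers. It thus makes at most $s_\ell^{4+10\rho_\ell}$ recursive calls. By~\eqref{eq:budget}, the total number of calls is at most
\[
2\prod_{\ell=0}^Js_\ell^{4+10\rho_\ell}=e^{O(\Gamma)}\cdot O(1).
\]

Next consider the lists in step \textbf{S4}. Let $m$ be the number of rows of $M$. Then $m\le\rho_\ell+\sum_{i>\ell}n_i$, so $m\ln s\le14\Gamma$ by~\eqref{eq:budget}. Each row of $F$ has squared norm at most $2s^2$, and the row of $U$ that comes from row $i$ of $B$ has squared norm at most $s\sigma_i^2$. Hadamard's inequality gives $\det(I+MM^\top)\le s^{3m}e^\Gamma$. The semi-axes of $M^\top M\mathbb B$ are the nonzero eigenvalues of $MM^\top$. By Lemma~\ref{lem:grid}, its grid has at most
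\[
(6/\eta)^m\det(I+MM^\top)\le s^{12m}e^\Gamma=e^{O(\Gamma)}
\]
points. Every trimmed list therefore has at most $(d+1)(Q+1)e^{O(\Gamma)}$ members.

A call at depth $J+1$ takes time $\poly(d,Q)$, by the usual dynamic program over coordinates and types. Any other call, apart from its recursive calls, takes time polynomial in $d$, $Q$, the number of multipliers and the list sizes. Multiplying by the number of calls proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:step}}\label{app:step}
\begin{proof}
We have $\ln\det(I+BB^\top)=\Gamma(\delta)$, and each row of $B$ contributes at least $\ln2$ to this sum. By Lemma~\ref{lem:grid}, there are $e^{O(\Gamma(\delta))}$ choices of $u$. Also $g_1/\delta\le e^{\Gamma(\delta)}$, so $Q\le\poly(d,1/\delta)e^{\Gamma(\delta)}$. The time bound follows from Theorem~\ref{thm:list}.

Fix a $k$-sparse $w=w^0+2Rv$ with $\|v\|\le\frac12$. For $j\notin\supp(w)$, the value $v_j=-w_j^0/(2R)$ already lies in $V_j$, and we set $\tilde v_j=v_j$. For $j\in\supp(w)$, round $v_j$ up or down to a multiple $\tilde v_j$ of $1/Q$ so that $[P'(w)]_j(\tilde v_j-v_j)\le0$. Then $a(\tilde v)\le k$. Since $Q\ge4d$,
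\[
q(\tilde v)\le\Big(\frac12+\frac{\sqrt d}Q\Big)^2+\frac dQ\le1 .
\]
The function $P$ is $\lambda(1+g_1)$-smooth, so $\tilde w=w^0+2R\tilde v$ satisfies
\begin{equation}\label{eq:round}
P(\tilde w)\le P(w)+\frac{\lambda(1+g_1)}2\cdot\frac{4R^2d}{Q^2}\le P(w)+\frac{\lambda\delta R^2}8 .
\end{equation}

One of the enumerated vectors $u$ has $\|B(\tilde v-u)\|\le\frac14$. Let $c$ be its cost~\eqref{eq:cost}, let $v'$ represent $\tilde v$ in its list, and put $w'=w^0+2Rv'$. Then $w'$ is $k$-sparse and $\|v'\|\le1$. Because $u$ is orthogonal to all eigenvectors with $g_i\le\delta$,
\[
\|v'-u\|_G^2\le\delta\|B(v'-u)\|^2+\delta\|v'\|^2\le\delta\Big(2\|B(v'-\tilde v)\|^2+\frac18+1\Big).
\]
Apply Lemma~\ref{lem:gap} with $z=w^0+2Ru$. Its upper bound, then~\eqref{eq:rep}, then its lower bound give
\[
\frac{P(w')}{\lambda\delta R^2}\le c(v')+4\|B(v'-\tilde v)\|^2+\frac94\le c(\tilde v)+\frac{19}8\le\frac{P(\tilde w)}{\lambda\delta R^2}+\frac{19}8 .
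\]
Since $P(\hat w)\le P(w')$, inequality~\eqref{eq:round} finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
\textbf{Part (a):} Apply Theorem~\ref{thm:step} and the inequality $1+20x\le(1+x)^{20}$ for $x\ge0$. Since $g_1\le e^{\Gamma(\delta)}$, we have $t_0=O(1+\Gamma(\delta))$.

\smallskip\noindent\textbf{Part (b):} Put $\omega=\|\mathrm H_k(P'(0))\|=\lambda R_0/2$. Use strong convexity at $\bar w$, and smoothness at the $k$-sparse point $-\mathrm H_k(P'(0))/(\lambda(1+g_1))$. This gives
\[
P(0)-\omega\|\bar w\|+\frac\lambda2\|\bar w\|^2\le P(\bar w)\le P(0)-\frac{\omega^2}{2\lambda(1+g_1)} .
\]
If $R_0=0$, then $\bar w=0$. Otherwise $R_0/(4(1+g_1))\le\|\bar w\|\le R_0$. Some iteration $t\le t_0$ therefore has $\|\bar w\|\le R_{t-1}<2\|\bar w\|$. Theorem~\ref{thm:step} for the step centered at zero shows that
\[
P(w^{(t)})\le P(\bar w)+10\lambda\delta\|\bar w\|^2=P(\bar w)+\frac{\epsilon\lambda}2\|\bar w\|^2 ,
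\]
and later iterations do not increase $P$. The gradient $P'(\bar w)$ vanishes on $\supp(\bar w)$, so strong convexity gives $\frac\lambda2\|\bar w\|^2\le P(0)-P(\bar w)$. For nonnegative losses, $\frac\lambda2\|\bar w\|^2\le P(\bar w)$ as well.

\smallskip\noindent\textbf{Part (c):} We have just seen that $\|w^{(0)}-\bar w\|\le R_0$. Suppose $\|w^{(t-1)}-\bar w\|\le R_{t-1}$. Theorem~\ref{thm:step} for the step centered at $w^{(t-1)}$ gives
\[
\frac{\gamma\lambda}2\|w^{(t)}-\bar w\|^2\le P(w^{(t)})-P(\bar w)\le\frac{\epsilon\lambda}8R_{t-1}^2 .
\]
Hence $\|w^{(t)}-\bar w\|\le R_t$. When $R_t<\bar w_{\min}$, no coordinate in $\supp(\bar w)$ can vanish in $w^{(t)}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:growth}}\label{app:growth}
\begin{proof}
Growth clearly implies uniqueness. Conversely, suppose $\bar w$ is unique. For $|S|\le k$, let $w^S$ minimize $P$ over the vectors supported in $S$. Every such vector $w$ satisfies
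\[
P(w)-P(\bar w)\ge P(w^S)-P(\bar w)+\frac\lambda2\|w-w^S\|^2 .
\]
Either $w^S=\bar w$ or $P(w^S)>P(\bar w)$. In both cases the right side is at least a positive multiple, depending only on $S$, of $\|w^S-\bar w\|^2+\|w-w^S\|^2\ge\frac12\|w-\bar w\|^2$. There are finitely many sets $S$, so~\eqref{eq:growth} holds for some $\gamma>0$.

Now let $\gamma=\bar\epsilon/\bar w_{\min}\in(0,1]$. By strong convexity it suffices to show, for every $k$-sparse $w$, that
\[
|P'(\bar w)^\top(w-\bar w)|\le\frac{(1-\gamma)\lambda}2\|w-\bar w\|^2 .
\]
If $\|\bar w\|_0<k$, then $P'(\bar w)=0$. Otherwise only the indices $j\in\supp(w)\setminus\supp(\bar w)$ contribute. Match each of them with a distinct $i\in\supp(\bar w)\setminus\supp(w)$. Then
\[
|[P'(\bar w)]_jw_j|\le(1-\gamma)\lambda|\bar w_i||w_j|\le\frac{(1-\gamma)\lambda}2(\bar w_i^2+w_j^2),
\]
and summing proves the inequality.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:regimes} and~\ref{cor:more}}\label{app:cor}
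\begin{proof}[Proof of Corollary~\ref{cor:regimes}]
We bound $\Gamma(\epsilon/20)$ using $20g_i/\epsilon\le20\Lambda\kappa_i$. For bounded samples, $\sum_i\kappa_i\le1$, so $\Gamma(\epsilon/20)\le20\Lambda$. For polynomial decay, put $m=\lceil(20\Lambda)^{1/p}\rceil$. Then
\[
\Gamma(\epsilon/20)\le\sum_{i\le m}\ln\big(2(m/i)^p\big)\le m(\ln2+p).
\]
In the last two regimes each term of~\eqref{eq:Gamma} is $O(\log\Lambda)$, and the number of terms is $O(\log\Lambda)$ or at most $r$, respectively.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:more}]
\textbf{Part (a):} Replace the hinge loss by its Moreau envelope with parameter $\epsilon$, which is the Huber loss used in~\cite{LYWLM17}. It is nonnegative, convex and $1/\epsilon$-smooth. The new objective $P_\epsilon$ satisfies $P-\epsilon/2\le P_\epsilon\le P$. Run RDT on it with accuracy $\epsilon/2$. Since $P(\bar w)\le P(0)=1$, the output has $P(w)\le(1+\epsilon/2)P(\bar w)+\epsilon/2\le P(\bar w)+\epsilon$. The time is given by Corollary~\ref{cor:regimes} with $\mu=\epsilon$.

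\smallskip\noindent\textbf{Part (b):} After scaling, write $P(w)/\lambda=\frac12\|Aw-y\|^2+\frac12\|w\|^2$. Among the columns of $A$ indexed by $\supp(\bar w)$, let $A_S$ be a basis of maximum volume. By Cramer's rule, each of these columns equals $A_S\theta$ for some $\theta$ with $\|\theta\|_\infty\le1$. We try all sets $S$ of size at most $\min\{r,k\}$.

Minimizing over $w_S$ in closed form leaves an instance of the same kind on the other columns. Its sparsity level is $k-|S|$, and its columns and labels are multiplied by $(I+A_SA_S^\top)^{-1/2}$. For the correct $S$, the columns used by $\bar w$ now have squared norm at most $r$, so we delete all columns of larger squared norm. The remaining instance has rank at most $r$ and $g_1\le rd$. Hence $\Gamma(\epsilon/20)=O(r\log(2d/\epsilon))$. Apply Theorem~\ref{thm:main} for each $S$ and keep the best result.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
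\begin{proof}
\emph{From clauses to equations.} For each clause, introduce two Boolean slack variables and require the sum of its literals minus the two slacks to equal one. This gives $n$ linear equations in at most $5n$ Boolean variables, each of which occurs in at most $\Delta$ equations. The system is solvable if the formula is satisfiable. If the formula is far, every Boolean assignment violates at least $\zeta n$ equations. On Boolean inputs, each residual is an integer in $[-3,2]$.

To \emph{pack} a group of at most $b$ equations, add them with weights $1,4,4^2,\dots$. The absolute values of the resulting coefficients sum to at most $2\cdot4^b$. If a Boolean assignment violates an equation in the group, the packed residual is a nonzero integer, because the first nonzero residual is not divisible by four.

\emph{The objective.} Let $\theta$ be a power of two with $C_1\epsilon\le\theta^2\le4C_1\epsilon$, where $C_1$ is a large constant. In both constructions $k$ is a perfect square and
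\begin{equation}\label{eq:inst}
\frac{P(w)}\lambda=\frac12\|w\|^2+\frac1{2k}(\mathbf 1^\top w-2k)^2+\frac12\|Ew-f\|^2 .
\end{equation}
To put this in the form~\eqref{prob}, multiply the rows of $[\mathbf 1^\top/\sqrt k;E]$ and their targets by $\sqrt{\lambda N}$. The data are rational whenever $\lambda N$ is the square of a rational. We have $G=\mathbf 1\mathbf 1^\top/k+E^\top E$. Thus $g_1\le d/k+\|E\|^2$, and $g_{i+1}$ is at most the $i$-th largest eigenvalue of $E^\top E$. If $S\supseteq\supp(w)$ has size $k$, expanding~\eqref{eq:inst} gives
\begin{equation}\label{eq:expand}
\frac{P(w)}\lambda=k+\frac12\|w-\mathbf 1_S\|^2+\frac1{2k}(\mathbf 1^\top w-k)^2+\frac12\|Ew-f\|^2 .
\end{equation}

\noindent\textbf{Part (a):} Let $k$ be the least square with $k\ge5n$, so $k\le20n$, and let $d=2k$. Assign each variable to one of the first $k$ features. Divide the equations into groups of sizes $b_1,\dots,b_r$. Let row $i$ of $Ew=f$ be $\theta b_i$ times the $i$-th packed equation. Each column of $E$ has at most $\Delta$ nonzero entries, so the Cauchy--Schwarz inequality gives
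\[
EE^\top\preceq\Delta\operatorname{diag}\big(4\theta^2b_i^2\,16^{b_i}\big)\preceq\operatorname{diag}\big(\epsilon C^{b_i}\big)\preceq I
\]
for large $C$. This proves the spectral bounds.

A satisfying assignment can be padded, using the last $k$ features, to a Boolean vector with exactly $k$ ones. Its value in~\eqref{eq:expand} is $k$. Suppose instead that the formula is far. Since $\|E\|\le1$,
\[
\frac{P(w)}\lambda-k\ge\frac12\|E(w-\mathbf 1_S)\|^2+\frac12\|Ew-f\|^2\ge\frac14\|E\mathbf 1_S-f\|^2\ge\frac{\theta^2\zeta n}4 .
\]
The last step holds because each group containing a violated equation contributes at least $\theta^2b_i$ to the squared norm. For large $C_1$ the right side exceeds $\epsilon k$.

\smallskip\noindent\textbf{Part (b):} Let $k$ be the least square with $k\ge5n/b$, so $k\le20n/b$. After adding unused variables, divide the variables into $k$ blocks of size $b$. Create one feature for each block and each of its $2^b$ assignments, so that $d=k2^b$. Represent a variable by the total weight of the features of its block that set it to one. Put $W=4^{b+1}$. The system $Ew=f$ has two kinds of rows:
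\begin{itemize}
\item for each block, $\theta bW$ times the equation stating that its weights sum to one;
\item for each of $\lceil n/b\rceil$ groups of at most $b$ equations, $\theta$ times the packed equation.
\end{itemize}
There are $O(n/b)$ rows. Every row and every column of $E/\theta$ has $\ell_1$ norm $2^{O(b)}$, so $\|E\|^2\le\epsilon2^{O(b)}$. This proves the spectral bounds. A satisfying assignment selects one feature in each block with weight one, and its value is $k$.

Now let the formula be far, let $w$ be $k$-sparse, and put $\psi=\|Ew-f\|^2/\theta^2$. Call a block \emph{good} if it has exactly one nonzero weight and that weight is within $1/W$ of one. At most $\psi/b^2$ blocks have total weight farther than $1/W$ from one, and these include all empty blocks. Since $\|w\|_0\le k$, the blocks with several nonzero weights are no more numerous than the empty ones. Hence at most $2\psi/b^2$ blocks are not good. Each of them meets at most $\Delta b$ groups, so together they meet at most $2\Delta\psi$ groups.

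Read a Boolean assignment from the good blocks and complete it arbitrarily. For a group that meets only good blocks, the packed residual at $w$ differs from the one at this assignment by at most $2\cdot4^b/W=\frac12$. At most $4\psi$ of these groups can therefore contain a violated equation. It follows that $\zeta n\le b(2\Delta+4)\psi$. By~\eqref{eq:expand},
\[
\frac{P(w)}\lambda-k\ge\frac{\theta^2\psi}2\ge\frac{C_1\epsilon\zeta k}{40(2\Delta+4)}>\epsilon k
\]
for large $C_1$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:lower}}\label{app:corlower}
\begin{proof}
A $(1+\epsilon)$-approximate solution distinguishes the two cases of Theorem~\ref{thm:lower}. We use part (b). There $\kappa_i=\lambda g_i$, and $\lambda$ can be prescribed up to a factor of four. Fix $\epsilon$.
\begin{itemize}
\item For $b=1$, we have $\Gamma(\epsilon/20)=O(n)$.
\item For polynomial decay, take $b=1$ and $\lambda=\Theta(n^{-p})$ with a small enough constant. Then $\kappa_i\le i^{-p}$ and $\Lambda^{1/p}=O(n)$.
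\item For geometric decay, take $b=\lceil\sqrt n\rceil$ and $\lambda$ slightly below $C^{-b}e^{-Cn/b}$. Then $\kappa_i\le e^{-i}$ and $\log^2\Lambda=O(n)$.
\item For low rank, take any efficiently computable $b=o(n)$ and $\lambda$ slightly below $C^{-b}$. Then $\kappa_1\le1$ and $r\log\Lambda=O(n)$.
\end{itemize}
For bounded samples, take $b=1$ and allow any $\epsilon\in[1/n,1]$. Replace the row $\mathbf 1^\top/\sqrt k$ and its target by $m^2$ copies scaled by $1/m$, where $m=\lceil\epsilon^{-1/2}\rceil$. This leaves~\eqref{eq:inst} unchanged. There are now $N=O(n)$ rows, each of squared norm $O(\epsilon)$. A choice $\lambda=\Theta(1/(\epsilon n))$ therefore gives $\|x_i\|\le1$ and $\Lambda=O(n)$. Taking $\epsilon=1/n$ makes $\lambda=\Theta(1)$.

In every case the instance is constructed in time $2^{o(n)}$. Any of the excluded running times would then distinguish satisfiable formulas from far ones in time $2^{o(n)}$, contradicting Gap-ETH.
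\end{proof}

\end{document}
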